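\documentclass{article}
\usepackage[letterpaper, margin=0.9in]{geometry}
\usepackage{amsmath, amssymb, amsthm}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\WB}{W_{D_\phi}}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{proposition}{Proposition}

\title{Asymmetry and convergence rate of Wasserstein-Bregman divergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wasserstein-Bregman divergence is asymmetric and has no triangle inequality, so it defines two different balls around an empirical distribution. We ask whether the choice between them affects how fast the radius can shrink. We prove that the expected divergence between a distribution and its empirical version obeys the same polynomial bounds in both orders, and so does the divergence between two independent samples. The factor lost at rate $n^{-\alpha}$, $\alpha\ge1$, is $(C\alpha)^\alpha$, which is optimal up to the universal constant $C$. The result holds for the bias of empirical optimal transport with any nonnegative, continuous, integrable cost and any two marginals. Earlier arguments lose a logarithm at rate $1/n$ and cannot give any faster rate. On compact sets, we deduce that the two balls admit the same confidence radii, up to a universal factor, down to and including the scale $1/n$.
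\end{abstract}

\section{Introduction}

Wasserstein-Bregman divergence $\WB$ is the optimal transport cost whose ground cost is a Bregman divergence $D_\phi$. Guo, Hong and Yang \cite{GHY} proposed it as an asymmetric alternative to the squared Wasserstein distance in robust optimization and distribution learning. Given the empirical version $\hat\PP_n$ of an unknown distribution $\PP$, it offers two ambiguity sets,
\[
\{\QQ:\WB(\hat\PP_n,\QQ)\le r\}\qquad\text{and}\qquad\{\QQ:\WB(\QQ,\hat\PP_n)\le r\}.
\]
In either case, $r$ should be just large enough for the set to contain $\PP$.

For Bregman divergence between probability vectors, a remark in \cite[Section 3.2]{GHY} points out that the order of the arguments disappears in the limit: $nD_\phi(\hat p_n,p)$ and $nD_\phi(p,\hat p_n)$ converge to the same law. The reason is a Taylor expansion. This reason is not available for $\WB$. The Hessian of $\phi$ may vanish, blow up, or fail to exist. The ratio $D_\phi(x,y)/D_\phi(y,x)$ is unbounded already for the KL and Itakura-Saito divergences. Moreover, in high dimension or in the tails of $\PP$, mass travels over distances that are not small.

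This leads to two questions:
\begin{itemize}
\item Can $\WB(\hat\PP_n,\PP)$ and $\WB(\PP,\hat\PP_n)$ have different polynomial rates of convergence?
\item In particular, if one of them is of order $1/n$ in probability, must the other one be?
\end{itemize}

Write $a_n$ and $b_n$ for the expectations of these two quantities, and $m_n$ for the expected divergence between two independent samples of size $n$. We obtain the following answers.
\begin{itemize}
\item There is a universal constant $C$ such that, for every $\alpha\ge1$ and every $N$,
\[
b_N\le m_N\le (C\alpha)^\alpha\max_{n\le N}\Big(\frac nN\Big)^\alpha a_n,
\]
and likewise with $a$ and $b$ exchanged. If one of the three sequences drops by at most a fixed factor when $n$ doubles, then all three are comparable term by term.
\item With no assumption on the rate, $m_N\le a_n+2e^{-N/(Cn)}a_1$ for $N\ge Cn$. Both inequalities hold for general costs and marginals. Both are optimal up to $C$, even for Bregman divergences on the line.
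\item On a compact set, $n\WB(\hat\PP_n,\PP)$ is bounded in probability if and only if $n\WB(\PP,\hat\PP_n)$ is, and then both have exponential tails. This is a special case of a finite-sample comparison of confidence radii.
\end{itemize}

\subsection{Related Work}

\paragraph{Transport with Bregman Costs.}
Optimal maps for such costs are studied in \cite{CJ}, and the geometry of $\WB$ is developed in \cite{KRW}. If the Hessian of $\phi$ lies between two positive multiples of the identity, both orders are comparable to $W_2^2$, with a loss equal to the condition number. The stability bounds of \cite{MBNW} use this kind of curvature assumption. Our constants do not depend on $\phi$, on $\PP$, or on the dimension.

\paragraph{Rates for Empirical Transport.}
In \cite{HSM}, Hundrieser, Staudt and Munk show that, for bounded costs, one metric entropy estimate controls the error whichever marginal is sampled. This gives a common upper bound, never smaller than $n^{-1/2}$, and does not compare the errors themselves. The bias is often much smaller. For quadratic cost and regular distributions it is of order $1/n$ on the line \cite{BL} and $(\log n)/n$ in the plane \cite{AST,Xu}. It is $O(1/n)$ between a Gaussian and a finitely supported distribution \cite{BDN}.

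\paragraph{One Sample versus Two Samples.}
Two earlier ideas are closest to this paper. The first is the online matching algorithm of Gupta, Guruganesh, Peng and Wajc. The argument for \cite[Lemma 2.2]{GGPW} does not use the metric, and in our notation it gives
\begin{equation}\label{cesaro}
m_N\le\frac1N\sum_{n=1}^N a_n.
\end{equation}
A related averaging for general costs is used in \cite{CKKZ}. Inequality \eqref{cesaro} already transfers the rates $n^{-\alpha}$ with $\alpha<1$. It loses a logarithm at the rates $1/n$ and $(\log n)/n$, and its right side is never below $a_1/N$.

The second is the identity of Xu \cite[Theorem 2]{Xu}, which expresses $m_N$ as a one-sample cost with Dirichlet weights. Our proof starts from this identity. What remains is to compare Dirichlet weights with equal weights. Sorting the weights, as in the classical multiplier inequalities \cite[Section 2.9]{VW}, gives \eqref{cesaro} again, and convexity alone cannot give more (see Section \ref{weighted}). The new step is a transport construction that absorbs the large weights.

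\section{Background}

This section fixes notation and collects the known facts that we use.

\subsection{Transport Cost and Its Bias}

Let $\mu$ and $\nu$ be probability measures on Polish spaces. Let $c\ge0$ be a continuous cost with $\iint c\,d\mu\,d\nu<\infty$. These are our standing assumptions. For finite measures $\sigma,\tau$ of equal mass, put
\[
T(\sigma,\tau)=\inf_{\gamma\in\Pi(\sigma,\tau)}\int c\,d\gamma,
\]
where $\Pi(\sigma,\tau)$ is the set of couplings, also called plans. Optimal plans can be chosen measurably in the marginals \cite[Corollary 5.22]{Villani}, and we always choose them so.

\begin{definition}
Let $\hat\mu_n$ and $\hat\nu_n$ be the empirical distributions of independent iid samples of size $n$ from $\mu$ and $\nu$. The three \textit{biases} are
\[
a_n=\EE T(\hat\mu_n,\nu)-T(\mu,\nu),\quad
b_n=\EE T(\mu,\hat\nu_n)-T(\mu,\nu),\quad
m_n=\EE T(\hat\mu_n,\hat\nu_n)-T(\mu,\nu).
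\]
\end{definition}

\begin{definition}
Let $\phi$ be differentiable and strictly convex on an open convex subset of $\RR^d$. The \textit{Wasserstein-Bregman divergence} $\WB$ is the transport cost $T$ for
\[
c(x,y)=D_\phi(x,y)=\phi(x)-\phi(y)-\langle\nabla\phi(y),x-y\rangle .
\]
\end{definition}

With $c=D_\phi$ and $\mu=\nu=\PP$, we have $T(\mu,\nu)=0$, and the biases are the sequences of the introduction. In general, subtracting a constant from $c$ does not change the biases. We therefore assume from now on that $T(\mu,\nu)=0$, and allow $c$ to be merely bounded below.

\subsection{Weighted Samples}\label{weighted}

For a nonnegative vector $u$, let $|u|$ be the sum of its entries. Write $u\oplus v$ for concatenation and $\one_n$ for the vector of $n$ ones.

\begin{definition}
Let $X_1,X_2,\dots$ be iid with law $\mu$. For a deterministic nonnegative vector $u$, put
\[
A(u)=\EE\,T\Big(\sum_iu_i\delta_{X_i},\,|u|\nu\Big).
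\]
\end{definition}

Thus $A(\one_n)=na_n$. When $u$ is random, $A(u)$ is this deterministic function evaluated at $u$.

\begin{proposition}\label{basic}
\leavevmode
\begin{enumerate}
\item $A$ is positively homogeneous and subadditive, and $0\le A(u)\le|u|a_1$.
\item If $|x|=|y|$ and $\sum_i(x_i-t)_+\le\sum_j(y_j-t)_+$ for all $t\ge0$, then $A(x)\le A(y)$.
\item If $\max_iu_i\le|u|/n$, then $A(u)\le|u|a_n$.
\item The three biases are nonnegative and nonincreasing, $a_1=b_1=m_1$, and $\max(a_n,b_n)\le m_n$.
\end{enumerate}
\end{proposition}

\begin{proof}
Plans can be scaled and added, and the product plan gives $A(u)\le|u|a_1$. The mean of the optimal plans couples $|u|\mu$ with $|u|\nu$, so $A(u)\ge0$.

For part 2, note that $A$ is unchanged by permuting entries or appending zeros. Once the lengths agree, the hypothesis says that $y$ majorizes $x$. Hence $x$ is a convex combination of permutations of $y$ \cite{MOA}, and $A$ is convex. Part 3 is the case $y=(|u|/n)\one_n$.

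An empirical distribution of size $n+1$ is the average of its leave-one-out versions, so joint convexity of $T$ gives monotonicity. Averaging an optimal two-sample plan over one of the samples gives $a_n,b_n\le m_n$. For $n=1$ the only plan is the product plan.
\end{proof}

\paragraph{Exponential Weights.}
Xu \cite[Theorem 2]{Xu} proves the following. Fix points $x_1,\dots,x_N$ with $c(x_i,\cdot)\in L^1(\nu)$, and let $\omega$ be uniformly distributed on the probability simplex in $\RR^N$. Then
\[
\EE\,T\Big(\frac1N\sum_i\delta_{x_i},\hat\nu_N\Big)=\EE\,T\Big(\sum_i\omega_i\delta_{x_i},\nu\Big).
\]
Let $w=(w_1,\dots,w_N)$ have iid exponential entries of mean one. Then $w/|w|$ has the law of $\omega$ and is independent of $|w|$. Averaging over the points gives
\begin{equation}\label{xu}
Nm_N=\EE A(w).
\end{equation}

Parts 1--3 of Proposition \ref{basic} also hold for the function $u\mapsto\max_iu_i$, with $1/n$ in place of $a_n$. Yet $\EE\max_iw_i=1+\frac12+\dots+\frac1N$. To remove this logarithm, we must use more about transport than convexity.

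\subsection{Medians of Bounded Sums}

\begin{proposition}\label{median}
If $S$ is a finite sum of independent variables, each confined to an interval of length one, then $\Pr(S\ge\EE S-2)\ge1/2$.
\end{proposition}

\begin{proof}
Let $\sigma^2$ be the variance of $S$. If $\sigma\le2$, use Cantelli's inequality. Otherwise, note that the centered third absolute moments sum to at most $\sigma^2$. The Berry-Esseen theorem holds with constant $0.56$ for independent summands \cite{Shevtsova}, and the normal distribution function satisfies $\Phi(-x)\le1/2-0.34x$ on $[0,1]$. Hence
\[
\Pr(S<\EE S-2)\le\Phi(-2/\sigma)+0.56/\sigma\le1/2 .\qedhere
\]
\end{proof}

\section{Main Results}

\subsection{Absorption of Large Weights}

Suppose that we have a plan for a weighted sample, and we keep only a random part of the sample, a fraction $\rho$ on average. The restricted plan costs $\rho$ times as much, but it covers $\nu$ unevenly. We first show that an equally weighted sample can fill in the rest, provided that large weights are kept with exponentially small probability.

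\begin{theorem}\label{absorb}
Let $n\ge1$, $\beta>0$, $\rho\ge0$, and let $v\in\RR_+^M$ satisfy $|v|\le\beta$. Let $\xi_1,\dots,\xi_M$ be independent Bernoulli variables with means
\[
p_k\le\min\big\{\rho,\;2^{-\lceil3nv_k/\beta\rceil}\big\},
\]
and put $u_k=(\rho+\xi_k-p_k)v_k$. Then
\[
\EE A\Big(u\oplus\frac\beta n\one_{3n}\Big)\le\rho A(v)+3\beta a_n .
\]
\end{theorem}

\begin{proof}
Put $q=3n$. Let $X_1,\dots,X_M,X'_1,\dots,X'_q$ be iid with law $\mu$ and independent of $\xi$. We must transport mass $u_k$ from each $X_k$, and mass $3\beta/q$ from each $X'_i$, to a multiple of $\nu$.

Write an optimal plan from $\sum_kv_k\delta_{X_k}$ to $|v|\nu$ as $\sum_k\delta_{X_k}\otimes g_k\nu$. Write an optimal plan from $q^{-1}\sum_i\delta_{X'_i}$ to $\nu$ as $\sum_i\delta_{X'_i}\otimes h_i\nu$. Coinciding sample points share their destinations in proportion to their weights. The nonnegative densities $g_k,h_i$ do not depend on $\xi$, and
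\[
\sum_kg_k=|v|,\qquad\int g_k\,d\nu=v_k,\qquad\sum_ih_i=1,\qquad\int h_i\,d\nu=\frac1q .
\]
Put $z=\sum_k(\xi_k-p_k)g_k$. Then $-\beta\le z\le\beta$, and $z$ has mean zero given the sample points.

\medskip\noindent\textit{Step 1: two partial plans.}
Send the mass of $X_k$ to $(\rho+\xi_k-p_k)g_k\nu$. This uses exactly $u_k$ at $X_k$, covers $(\rho|v|+z)\nu$, and has expected cost $\rho A(v)$. Next, send part of the mass of $X'_i$ to $(\beta-z)h_i\nu$. This covers $(\beta-z)\nu$ and has expected cost $\beta a_q\le\beta a_n$. Together, the two plans cover a multiple of $\nu$.

The mass left at $X'_i$ is
\[
\frac{2\beta}q+\int zh_i\,d\nu=\frac\beta q\Big(2+\big(Q(\xi-p)\big)_i\Big),
\qquad\text{where}\quad Q_{ik}=\frac q\beta\int g_kh_i\,d\nu .
\]
The matrix $Q$ is nonnegative. Its row sums are $|v|/\beta\le1$, so the remaining masses are positive. Its $k$-th column sum is $qv_k/\beta$, which is at most the integer $B_k=\lceil qv_k/\beta\rceil$.

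\medskip\noindent\textit{Step 2: comparison with independent signs.}
Fix the sample points, and let $\varepsilon$ be uniform on $\{-1,1\}^q$. We claim that every convex function $F$ on $[-1,1]^q$ satisfies
\begin{equation}\label{signs}
\EE F\big(Q(\xi-p)\big)\le\EE F(\varepsilon).
\end{equation}
The nonnegative matrices with row sums at most $1$ and column sums at most $B_k$ form a polytope. Its vertices have entries in $\{0,1\}$, since the incidence matrix of a bipartite graph is totally unimodular. The left side of \eqref{signs} is convex in $Q$, so we may take $Q$ to be a vertex. Its columns are then the indicators of disjoint sets $I_k$ with $\#I_k\le B_k$.

Let $\varepsilon'$ be a vector of independent uniform signs. If $\varepsilon'_i=1$ for all $i\in I_k$, set $\xi_k=1$ with probability $2^{\#I_k}p_k\le1$, using an independent coin. In all other cases set $\xi_k=0$. This gives $\xi$ its prescribed law. For $i\in I_k$, the sign $\varepsilon'_i$ is centered and equals $1$ when $\xi_k=1$. Therefore
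\[
\EE[\varepsilon'_i\mid\xi]=\frac{\xi_k-p_k}{1-p_k}.
\]
Obtain $\varepsilon$ from $\varepsilon'$ by replacing each sign in $I_k$ by a fresh one with probability $p_k$, independently. Then $\varepsilon$ is uniform and $\EE[\varepsilon\mid\xi]=Q(\xi-p)$. Jensen's inequality proves \eqref{signs}.

\medskip\noindent\textit{Step 3: the remaining mass.}
Transport what is left optimally to the multiple of $\nu$ with the same mass. The cost is $F(Q(\xi-p))$ for the convex function
\[
F(x)=\frac\beta q\,T\Big(\sum_i(2+x_i)\delta_{X'_i},\ \sum_i(2+x_i)\,\nu\Big).
\]
The law of $\varepsilon$ in \eqref{signs} does not depend on the sample points. Hence the expected cost is at most $\EE A\big(\frac\beta q(2\cdot\one_q+\varepsilon)\big)$. This weight vector has entries at most $\beta/n$, total at least $\beta$, and expected total $2\beta$. By part 3 of Proposition \ref{basic}, the expected cost is at most $2\beta a_n$. Adding the three plans completes the proof.
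\end{proof}

\subsection{Comparison of the Three Biases}

We now apply Theorem \ref{absorb} to the weights in \eqref{xu}. The large weights among $N$ exponential variables can be viewed as a rare selection from a smaller exponential sample. This produces a recursion for $m_N$.

\begin{theorem}\label{main}
Let $K=2^{17}$. For all positive integers $n,N$ with $N\ge Kn$,
\[
m_N\le a_n+e^{-N/(Kn)}\,m_{\lceil N/K\rceil}+e^{-N/K}a_1 .
\]
In particular, $b_N\le m_N\le a_n+2e^{-N/(Kn)}a_1$. The same holds with $a$ and $b$ exchanged.
\end{theorem}

\begin{proof}
Set
\[
\beta=\frac N{24},\qquad s=\frac\beta n,\qquad\rho=e^{-s/8},\qquad M=\Big\lceil\frac N{768}\Big\rceil .
\]
Since $N\ge Kn$, we have $s>5000$, $\rho\le2^{-769}$ and $M\le\beta/16$.

\medskip\noindent\textit{Step 1: the large weights.}
Let $w$ be as in \eqref{xu}. Split its entries into $M$ fixed groups of size at most $768$. Let $S_k$ be the sum of the $k$-th group, and put $H_k=S_k1\{S_k>s\}$. Since $\EE e^{S_k/2}\le2^{768}$, for all $x\ge0$,
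\[
\Pr(H_k>x)\le2^{768}e^{-\max(x,s)/2}\le2^{768}\rho^2e^{-x/4}\le\frac\rho2e^{-x/4}.
\]
Let $(v_k,\xi_k)$, $k\le M$, be iid pairs in which $v_k$ is exponential with mean $8$ and, given $v_k$, the variable $\xi_k$ is Bernoulli with mean $p_k=\rho e^{-v_k/8}$. Then
\[
\Pr(\xi_kv_k>x)=\int_x^\infty\frac\rho8e^{-t/4}\,dt=\frac\rho2e^{-x/4}.
\]
We can therefore couple the $k$-th group with $(v_k,\xi_k)$, independently over $k$, so that $H_k\le\xi_kv_k$. Put $u_k=(\rho+\xi_k-p_k)v_k$. Then $H_k\le u_k\le2v_k$.

Since $s\ge24$, we have $p_k\le\frac12e^{-3v_k/s}\le2^{-\lceil3nv_k/\beta\rceil}$. Apply Theorem \ref{absorb} conditionally on $v$. Using $A\ge0$ and then \eqref{xu} with sample size $M$, we get
\begin{equation}\label{heavy}
\EE\big[1\{|v|\le\beta\}\,A(u\oplus s\one_{3n})\big]\le\rho\,\EE A(v)+3\beta a_n=8\rho Mm_M+3\beta a_n .
\end{equation}

\medskip\noindent\textit{Step 2: majorization.}
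Let $G$ be the event that $|v|\le\beta$ and at least $6\beta=N/4$ entries of $w$ exceed $1$. On $G$ we have $|u|\le2\beta$ and $|w|\ge6\beta$, so
\[
s'=\frac{|w|-|u|}{3n}\ge s .
\]
The vector $y=u\oplus s'\one_{3n}$ has the same total as $w$. We check that it majorizes $w$ on $G$. For $t\ge s$,
\[
\sum_i(w_i-t)_+\le\sum_k(S_k-t)_+=\sum_k(H_k-t)_+\le\sum_j(y_j-t)_+ .
\]
For $0\le t\le s$, we have $nt\le\beta\min(t,1)$, and so
\[
\sum_j\min(y_j,t)\le\min(Mt,2\beta)+3nt\le5\beta\min(t,1)\le\sum_i\min(w_i,t).
\]
Subtracting both ends from the common total gives the required inequality in this range as well. By Proposition \ref{basic}, on $G$,
\[
A(w)\le A(y)\le A(u\oplus s\one_{3n})+3n(s'-s)a_{3n}\le A(u\oplus s\one_{3n})+(|w|-3\beta)a_n .
\]
Outside $G$ we use $A(w)\le|w|a_1$. Hence in all cases,
\begin{equation}\label{pointwise}
A(w)\le1\{|v|\le\beta\}\,A(u\oplus s\one_{3n})+(|w|-3\beta)a_n+1_{G^c}\,(|w|+3\beta)a_1 .
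\end{equation}

\medskip\noindent\textit{Step 3: the exceptional event.}
Since $\EE e^{v_k/16}=2$,
\[
\Pr(|v|>\beta)\le2^Me^{-\beta/16}\le(2/e)^{N/384}\le e^{-N/1280}.
\]
By Hoeffding's inequality, the other condition in $G$ fails with probability at most $e^{-2N(1/e-1/4)^2}\le e^{-N/1280}$. Also $\EE(|w|+3\beta)^2\le4N^2$. By the Cauchy-Schwarz inequality and $N\ge K$,
\[
\EE\big[1_{G^c}(|w|+3\beta)\big]\le3Ne^{-N/2560}\le Ne^{-N/K}.
\]
Take expectations in \eqref{pointwise}, and use \eqref{xu}, \eqref{heavy} and $8M\le N$. This gives
\[
m_N\le a_n+\rho\,m_M+e^{-N/K}a_1 .
\]
Finally, $\rho\le e^{-N/(Kn)}$ and $m_M\le m_{\lceil N/K\rceil}\le a_1$. Transposing the cost exchanges $a$ and $b$ and leaves $m$ unchanged.
\end{proof}

The coefficient in the recursion can be made smaller than any fixed power of $1/K$. This transfers every polynomial rate.

\begin{corollary}\label{poly}
Let $x$ and $y$ be any two of the sequences $a,b,m$. For all $\alpha\ge1$ and $N\ge1$,
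\[
y_N\le(2^{24}\alpha)^\alpha\max_{n\le N}\Big(\frac nN\Big)^\alpha x_n .
\]
\end{corollary}

\begin{proof}
Since $a,b\le m$, by symmetry it suffices to treat $y=m$ and $x=a$. If $a_1=0$, all the biases vanish. Otherwise, rescale the cost so that $\max_{n\le N}n^\alpha a_n=1$. Put $C=2^{24}$, and note that $C\ge6K\log(3K)$. We show by induction on $j\le N$ that $m_j\le(C\alpha/j)^\alpha$.

For $j\le C\alpha$, this follows from $m_j\le a_1\le1$. For larger $j$, put $R=K\alpha\log(3K)$ and $n=\lfloor j/R\rfloor\ge j/(2R)$. Then $j\ge Kn$, and the three terms in Theorem \ref{main} satisfy
\[
a_n\le\Big(\frac{2R}j\Big)^\alpha,\qquad
e^{-j/(Kn)}m_{\lceil j/K\rceil}\le(3K)^{-\alpha}\Big(\frac{C\alpha K}j\Big)^\alpha,\qquad
e^{-j/K}a_1\le\Big(\frac{K\alpha}j\Big)^\alpha .
\]
Each is at most $3^{-\alpha}(C\alpha/j)^\alpha$. Since $\alpha\ge1$, this completes the induction.
\end{proof}

\textit{Remark}: Suppose that $r_n>0$ and that $n^\alpha r_n$ is nondecreasing for some $\alpha$. Then a bound $O(r_n)$ for one bias holds for all three. Arbitrarily fast polynomial rates do occur. For example, take the quadratic cost, let $\nu$ be uniform on $\{-1,1\}$, and let $\mu$ be the law of $U^{2k-1}$ with $U$ uniform on $[-1,1]$. The monotone coupling gives $b_n=k^{-1}\EE\bar Y_n^{2k}$, where $\bar Y_n$ is the mean of $\hat\nu_n$. This is of order $n^{-k}$.

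\begin{corollary}\label{doubling}
Suppose that one of the three biases satisfies $x_{2n}\ge\kappa x_n$ for all $n$, where $0<\kappa\le1$. Then $a_n$, $b_n$ and $m_n$ are comparable for all $n$, with constants depending only on $\kappa$.
\end{corollary}

\begin{proof}
We may assume $x_1>0$, so that all $x_n$ are positive. Put $\alpha=\max\{1,\log_2(1/\kappa)\}$. By monotonicity, $x_n\le\kappa^{-1}(N/n)^\alpha x_N$ for $n\le N$. Let $y$ be another bias. Corollary \ref{poly} gives $y_N\le C_1x_N$ for all $N$.

For the converse, let $R$ be a positive integer. Apply Corollary \ref{poly} with exponent $\alpha+1$ and sample size $RN$, and split the maximum at $n=N$:
\[
x_{RN}\le C_2\max_{n\le RN}\Big(\frac n{RN}\Big)^{\alpha+1}y_n\le C_2\max\Big\{\frac{C_1}{\kappa R}\,x_{RN},\ y_N\Big\}.
\]
Here $C_1$ and $C_2$ depend only on $\kappa$. Choosing $R>C_1C_2/\kappa$ forces $x_{RN}\le C_2y_N$. Hence $x_N\le\kappa^{-1}R^\alpha C_2y_N$.
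\end{proof}

\subsection{Sharpness for Wasserstein-Bregman Divergence}

The order of the arguments does matter at individual sample sizes. The next result shows that the bounds above describe the size of this effect correctly.

\begin{theorem}\label{sharp}
Let $0<\theta\le1/2$, $N\ge1$ and $\delta>0$. There are a smooth strictly convex $\phi:\RR\to\RR$ and a distribution $\PP$ on three points such that
\[
\EE\WB(\hat\PP_n,\PP)\le(1-n\theta)_++\delta\quad\text{for all }n\le N,
\qquad
\EE\WB(\PP,\hat\PP_N)\ge4^{-N\theta}-\delta .
\]
\end{theorem}

\begin{proof}
Put masses $\epsilon$, $\theta-\epsilon$ and $1-\theta$ on the points $0$, $1$ and $1+\eta$. Choose $\phi$ with
\[
\phi(0)=\phi'(0)=0,\qquad\phi'(1)=\eta,\qquad\phi'(1+\eta)=1 .
\]
Then $0\le\phi\le2\eta$ on $[0,1+\eta]$. As $\eta\to0$, the entry $D_\phi(0,1+\eta)$ of the cost matrix tends to $1$, and the other eight entries tend to $0$. Hence the transport cost between probability vectors $q$ and $q'$ tends uniformly to $(q_1+q'_3-1)_+$.

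Let $\hat p_n$ be the vector of empirical frequencies. For the limiting cost,
\[
a_n=\EE(\hat p_{n,1}-\theta)_+=\epsilon(1-n\theta)_++O_N(\epsilon^2),\qquad
b_N=\EE(\epsilon+\hat p_{N,3}-1)_+\ge\epsilon(1-\theta)^N\ge\epsilon\,4^{-N\theta}.
\]
Take $\epsilon$ small, then take $\eta$ small, and divide $\phi$ by $\epsilon$.
\end{proof}

\textit{Remark}: Let $2\le n\le N$ and $\theta=1/n$. Then $a_n$ is arbitrarily small, while $a_1\le1$. So any general inequality $b_N\le C'a_n+\lambda a_1$ needs $\lambda\ge4^{-N/n}$, however large $C'$ is. Next, let $N\ge2\alpha$ and $\theta=\alpha/N$. Then $(n/N)^\alpha(1-n\theta)_+\le\alpha^{-\alpha}$ for all $n$. So the constant in Corollary \ref{poly} must be at least $(\alpha/4)^\alpha$ at every such $N$.

\subsection{Concentration of Wasserstein-Bregman Divergence}

The radius of an ambiguity set is a quantile, so we next pass from expectations to probabilities. Let $\PP$ be supported on a compact subset $\mathcal X$ of the domain of $\phi$, and let $L=\max_{\mathcal X\times\mathcal X}D_\phi$. Let $\hat\PP'_n$ come from a second independent sample. Consider the three statistics
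\begin{equation}\label{three}
\WB(\hat\PP_n,\PP),\qquad\WB(\PP,\hat\PP_n),\qquad\WB(\hat\PP_n,\hat\PP'_n).
\end{equation}

\begin{theorem}\label{radius}
Let $r:[1,\infty)\to(0,\infty)$ be nonincreasing, with $xr(x)$ nondecreasing and $r(1)\ge L$. Suppose that one statistic $Z$ in \eqref{three} satisfies $\Pr(Z_n>r(n))\le1/4$ for all $n\le N$. Then every statistic $Z'$ in \eqref{three} satisfies
\[
\Pr\big(Z'_N>C\,r(N/t)\big)\le e^{-t},\qquad1\le t\le N,
\]
where $C$ is a universal constant.
\end{theorem}

\begin{proof}
\textit{Step 1: raising the confidence.}
Let $Z$ be any of the three statistics, let $1\le k\le j$ be integers, and put $n=\lfloor j/k\rfloor$. We claim that for every $\lambda$,
\begin{equation}\label{amplify}
\Pr(Z_n>\lambda)\le\frac14\quad\Longrightarrow\quad\Pr\Big(Z_j>\lambda+\frac{6L}n\Big)\le\Big(\frac34\Big)^{k/2}.
\end{equation}
The proof adapts Hoeffding's argument for $U$-statistics \cite[Section 5]{Hoeffding}.

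Pair the two samples into iid observations $U_i=(X_i,X'_i)$. In Kantorovich duality \cite[Theorem 5.10]{Villani}, both potentials may be taken to be $c$-transforms, which have oscillation at most $L$. Hence
\[
Z_j=\sup_{f\in\mathcal F}\frac1j\sum_{i\le j}f(U_i),
\]
where the class $\mathcal F$ does not depend on $j$, and its members have oscillation at most $2L$.

Arrange the first $nk$ observations in $n$ rows of length $k$. Choose one entry from each row, uniformly and independently. Let $V$ be the conditional probability, given the data, that the statistic of this subsample exceeds $\lambda$.

Suppose that $Z_j>\lambda+6L/n$, and take $f\in\mathcal F$ whose average exceeds this value. Discarding fewer than $k$ observations changes the average by at most $2Lk/j\le2L/n$. So the sum of $f$ over the subsample has conditional mean greater than $n\lambda+4L$. Proposition \ref{median} gives $V\ge1/2$.

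Now permute each row uniformly and independently, and let $B$ count the columns whose statistic exceeds $\lambda$. Then $kV=\EE[B\mid\text{data}]$. Unconditionally the permuted array is iid, so $B$ is binomial with $k$ trials and success probability at most $1/4$. By the Markov and Jensen inequalities,
\[
\Pr(V\ge1/2)\le3^{-k/2}\,\EE3^B\le3^{-k/2}(3/2)^k=(3/4)^{k/2}.
\]
This proves \eqref{amplify}.

\medskip\noindent\textit{Step 2: changing the order.}
Let $Z$ satisfy the hypothesis, and let $j\le N$. Note that $r(x)\ge L/x$. For $k\le j$ and $n=\lfloor j/k\rfloor$, we have $r(n)+6L/n\le7r(n)\le14k\,r(j)$. By \eqref{amplify},
\[
\Pr\big(Z_j>14k\,r(j)\big)\le(3/4)^{k/2}.
\]
This also holds for $k>j$, since $Z_j\le L$. Summing over $k\ge0$ gives $\EE Z_j\le105\,r(j)$. Since $xr(x)$ is nondecreasing, Corollary \ref{poly} with $\alpha=1$ gives $\EE Z'_j\le C_1r(j)$ for all $j\le N$, with $C_1$ universal. Hence $\Pr(Z'_j>4C_1r(j))\le1/4$.

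Take $k=\lceil7t\rceil\le8t$, so that $(3/4)^{k/2}\le e^{-t}$. If $k\le N$, apply \eqref{amplify} to $Z'$ with $j=N$. Here $N/(16t)\le n\le N/t$, so the threshold is at most $16(4C_1+6)\,r(N/t)$. If $k>N$, then $N/t<8$ and $Z'_N\le L\le8\,r(N/t)$ surely.
\end{proof}

Taking $r(x)=R/x$ with $R$ large answers the second question of the introduction.

\begin{corollary}\label{tight}
For compactly supported $\PP$ as above, $n\WB(\hat\PP_n,\PP)$ is bounded in probability if and only if $n\WB(\PP,\hat\PP_n)$ is. In that case, both have exponential tails uniformly in $n$.
\end{corollary}

\textit{Remark}: Theorem \ref{radius} fails below the scale $L/N$. Take $\phi(x)=\eta|x|^{1+1/\eta}$ on $\mathcal X=\{0,1\}$, with $\eta$ small. Then $D_\phi(1,0)=\eta$ and $D_\phi(0,1)=L=1$. Let $\PP(\{0\})=1/(4N)$. With probability at least $3/4$, we have $\hat\PP_n=\delta_1$ for all $n\le N$. On this event, $\WB(\hat\PP_n,\PP)=\eta/(4N)$, whereas $\WB(\PP,\hat\PP_n)=1/(4N)$.

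\section{Discussion}

\subsection{DRSO and Ambiguity Set}

In distributionally robust stochastic optimization (DRSO), the order of the arguments determines which perturbations of the data are cheap. Suppose that a radius $r(n)$, as in Theorem \ref{radius}, is valid at confidence $3/4$ for one order. Then for $e^{-N}\le\delta\le1/e$, each of the sets
\[
\Big\{\QQ:\WB(\hat\PP_N,\QQ)\le C\,r\Big(\frac N{\log(1/\delta)}\Big)\Big\},\qquad
\Big\{\QQ:\WB(\QQ,\hat\PP_N)\le C\,r\Big(\frac N{\log(1/\delta)}\Big)\Big\}
\]
contains $\PP$ with probability at least $1-\delta$.
\begin{itemize}
\item As far as the rate of the radius is concerned, the order can be chosen on modeling grounds. A coverage proof can use whichever order is easier to analyze.
\item The third statistic in \eqref{three} can be computed by splitting the data. Under the hypothesis of Corollary \ref{doubling}, its mean is comparable to the means of both unobservable statistics.
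\end{itemize}

\subsection{Distribution Learning}

To fit a model $\PP_\theta$ to a target $\QQ$, one replaces $\WB(\QQ,\PP_\theta)$ by a minibatch version in which the target, the model, or both are sampled. Corollary \ref{poly} applies with $\mu=\QQ$ and $\nu=\PP_\theta$, and its constant does not depend on $\theta$. The three losses therefore obey the same polynomial bounds on their bias. In particular, integrating the model exactly, instead of sampling from it, cannot improve the polynomial rate.

\subsection{Future Work}

The universal constants above have not been optimized. The best constant in Corollary \ref{poly} lies between $(\alpha/4)^\alpha$ and $(2^{24}\alpha)^\alpha$, and its value at $\alpha=1$ would be of practical interest. Also, Corollary \ref{tight} compares orders of magnitude only. We do not know exactly for which pairs $(\phi,\PP)$ the two rescaled divergences have the same limit law.

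\end{document}
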